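# Existence of proper efficient solutions of vector equilibrium problems from a fraction of the multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Capătă gives a Henig efficient solution of a vector equilibrium problem on a compact set. It assumes upper semicontinuity, generalized concavity, and an inequality for all finite tuples of points and all tuples of multipliers. Keeping compactness and semicontinuity, we show that concavity and the inequality are needed only for a proportion $\theta>0$ of the multiplier tuples of one length $n\ge100d\ln(200d/\theta)$. Here $d$ is a dimension attached to each finite subproblem. If the feasible set is convex in $\mathbb R^d$ and the scalarized functions are quasiconcave, one length serves for the whole problem. The order $d\ln(d/\theta)$ is optimal for $\theta\le1/2$. The result contains Capătă's theorem and covers problems for which no linear scalarization is solvable. We apply it to Minty vector variational inequalities in finite dimension.

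**Keywords** Vector equilibrium problem · Henig efficient solution · Superefficient solution · Helly-type theorem · Vector variational inequality

## 1 Introduction

The equilibrium problem of Blum and Oettli [5] gives a common form to optimization problems, minimax problems and variational inequalities. Its vector version [1,3] reads

$$(VEP)\qquad\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\notin-C\setminus\{0\}\quad\text{for all }b\in B.$$

Here $A$ is a nonempty subset of a real topological vector space, $B$ is a nonempty set, $C$ is a convex cone in a real topological vector space $Z$, and $\varphi:A\times B\to Z$.

Gong [11,12] studied proper efficient solutions of (VEP) by linear scalarization. Capătă [6] proved an existence theorem that requires no convexity of $A$ or $B$. It builds on the scalar theorem of Kassay and Kolumbán [15] and on the results of [7] for weak solutions; for efficient solutions see [4]. Let $\Delta_m$ be the set of probability vectors in $\mathbb R^m$. For a convex cone $K$ with nonempty interior and dual cone $K^*$, consider the following conditions.

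**(H1)** $\varphi(\cdot,b)$ is $K$-upper semicontinuous for every $b\in B$.

**(H2)** Given $a_1,\dots,a_m\in A$, $\lambda\in\Delta_m$ and $b_1,\dots,b_n\in B$, some $u^*\in K^*\setminus\{0\}$ satisfies
$$\min_j\sum_i\lambda_iu^*(\varphi(a_i,b_j))\le\sup_{a\in A}\min_ju^*(\varphi(a,b_j)).$$

**(H3)** $\sup_{a\in A}\sum_jz_j^*(\varphi(a,b_j))\ge0$ for all $n$, all $b_1,\dots,b_n\in B$ and all $z_1^*,\dots,z_n^*\in K^*$.

The main theorem of [6] (Theorem 1 of Sect. 2 there) gives a Henig efficient solution when $A$ is compact, (H1) and (H2) hold for all Henig dilating cones of $C$, and (H3) holds for one of them. Later existence results for vector equilibria use, for example, KKM arguments [17] or slopes of merit functions [22]. We know of none that assumes (H3) only for a proportion of the multipliers.

We prove such a result. For instance, let $A\subseteq\mathbb R^d$ be compact and convex, let $Z$ be finite dimensional, and let $\varphi(\cdot,b)$ be concave and upper semicontinuous with respect to one dilating cone $K$. Fix a probability measure on $K^*\setminus\{0\}$, a number $\theta\in(0,1]$ and one integer $n>100d\ln(200d/\theta)$. Suppose that for any $b_1,\dots,b_n$, with probability at least $\theta$, independent random multipliers and all their nonnegative multiples satisfy the inequality in (H3). Then a Henig efficient solution exists. The main theorem allows any compact $A$, with $d$ and $n$ depending on the finite subproblem. We have not optimized the constants.

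The proof rests on an intersection theorem for random convex sets (Lemma 6). The fractional Helly theorem [16] and its colorful form (see [2]) find a point in many members of one family. We need a point that serves arbitrarily many families at once. Hayakawa, Lyons and Oberhauser [13] showed that a point of Tukey depth $\alpha$ lies in the convex hull of $\lceil3d/\alpha\rceil$ samples with probability at least $1/2$. At a centerpoint this number has order $d^2$. To reach $d\ln d$ we combine Brouwer's theorem with two known ideas:

- the radial isotropic position of Tyler [21] and Forster [10], with simultaneous centering as in [14] (see [8] for a recent use of this position in combinatorial convexity);
- the sampling argument for subspaces of $L_1$ due to Talagrand [19], in the form given by Cohen and Peng [9].

Section 2 contains the existence theorem, its comparison with [6], and the optimality of the bound. Section 3 treats variational inequalities. The rest of this section fixes notation and recalls two inequalities.

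The cone $C$ has a base $\mathcal B$, that is, $\mathcal B$ is convex, $0\notin\operatorname{cl}\mathcal B$ and $C=\operatorname{cone}\mathcal B$. As in [6], we fix $z_0^*\in Z^*$ with $r_0=\inf z_0^*(\mathcal B)>0$. Such a functional always exists if $Z$ is locally convex. Put $V_{\mathcal B}=\{z:|z_0^*(z)|<r_0/2\}$. For a convex neighborhood $U\subseteq V_{\mathcal B}$ of zero, the *dilating cone* $C_U(\mathcal B)=\operatorname{cone}(\mathcal B+U)$ is convex and pointed, and its interior contains $C\setminus\{0\}$.

Every nonzero element of $K^*$ is positive on $\operatorname{int}K$. A map $f:A\to Z$ is *$K$-upper semicontinuous* ($K$-usc) if, for each $a_0\in A$ and each neighborhood $V$ of $f(a_0)$, one has $f(a)\in V-K$ for all $a$ near $a_0$. Then $z^*\circ f$ is usc for every $z^*\in K^*$.

**Definition 1** (see [6,11,12]) A point $a\in A$ is

(i) *Henig efficient* if $\varphi(a,B)$ misses $-\operatorname{int}C_U(\mathcal B)$ for some dilating cone;

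(ii) *superefficient* if for every neighborhood $V$ of zero there is a neighborhood $W$ of zero with $\operatorname{cone}\varphi(a,B)\cap(W-C)\subseteq V$;

(iii) *Henig globally efficient* if $\varphi(a,B)$ misses $-H\setminus\{0\}$ for some pointed convex cone $H$ with $C\setminus\{0\}\subseteq\operatorname{int}H$;

(iv) *$z^*$-efficient*, where $z^*\in C^*\setminus\{0\}$, if $z^*(\varphi(a,b))\ge0$ for all $b\in B$.

**Lemma 1** [20, Theorem 1.1] *Let $G$ be a finite sum of independent positive semidefinite random $d\times d$ matrices of norm at most $1$, with $\mathbb EG=\gamma I$. For $0<\delta<1$,*
$$\mathbb P\big(\lambda_{\min}(G)\le(1-\delta)\gamma\big)\le de^{-\delta^2\gamma/2}.$$

**Lemma 2** [18, proof of Theorem 4.12] *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, let $T\subseteq\mathbb R^n$ be nonempty and bounded, and let $\psi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\psi(0)=0$. For $t>0$,*
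$$\mathbb E\exp\Big(t\sup_{g\in T}\sum_i\sigma_i\psi(g_i)\Big)\le\mathbb E\exp\Big(t\sup_{g\in T}\sum_i\sigma_ig_i\Big).$$

## 2 Existence conditions for proper efficient solutions of (VEP)

We first formulate the concavity condition and the inequality for a single tuple of multipliers.

**Definition 2** A tuple $(z_1^*,\dots,z_n^*)$ in $Z^*$ is *admissible* for $(b_1,\dots,b_n)\in B^n$ if the functions $f_j=z_j^*\circ\varphi(\cdot,b_j)$ satisfy:

(a) for all $a_1,\dots,a_m\in A$ and $\lambda\in\Delta_m$,
$$\min\Big\{0,\ \min_j\sum_i\lambda_if_j(a_i)\Big\}\le\sup_{a\in A}\min_jf_j(a);$$

(b) $\sup_{a\in A}\sum_j\mu_jf_j(a)\ge0$ for all $\mu\in\Delta_n$.

Condition (a) holds when $A$ is convex and the $f_j$ are concave. It also holds for all tuples in $C^*$ when $\varphi$ is $C$-concavelike in its first variable, as in [6, Corollary 2]. Write
$$A(b,z^*)=\{a\in A:z^*(\varphi(a,b))\ge0\}.$$
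The next lemma is essentially the finite case of the theorem in [15].

**Lemma 3** *If the sets $A(b_j,z_j^*)$ have a common point, the tuple is admissible. The converse holds if $A$ is compact and the $f_j$ are usc.*

*Proof* A common point gives $\sup_A\min_jf_j\ge0$, which implies (a) and (b).

Conversely, let $\delta>0$. The convex hull of $\{(f_j(a)+\delta)_j:a\in A\}$ meets the open positive orthant. Otherwise separation would give $\mu\in\Delta_n$ with $\sum_j\mu_jf_j\le-\delta$ on $A$, contrary to (b). Hence (a) gives $\sup_A\min_jf_j\ge-\delta$. The supremum is therefore nonnegative, and it is attained. □

**Definition 3** A *multiplier system* for a cone $K$ is a family $p=(p_b)_{b\in B}$ of probability measures with finite supports $S_b\subseteq K^*\setminus\{0\}$.

(i) We denote by $\pi(b_1,\dots,b_n)$ the probability that independent multipliers $z_j^*$ with laws $p_{b_j}$ form an admissible tuple for $(b_1,\dots,b_n)$. Points may repeat, and the draws remain independent in that case.

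(ii) A finite set $B_0\subseteq B$ has *dimension at most $d$*, where $d\ge1$, if there are compact convex, possibly empty, sets $X(b,z^*)\subseteq\mathbb R^d$, for $b\in B_0$ and $z^*\in S_b$, with the following property. A nonempty subfamily has a common point exactly when the corresponding sets $A(b,z^*)$ have one.

*Remark 1* Every nonempty finite $B_0$ has finite dimension. Let $\mathcal I$ be the finite set of pairs $(b,z^*)$, and let $\chi(a)\in\{0,1\}^{\mathcal I}$ record which sets $A(b,z^*)$ contain $a$. The sets $\{x\in\operatorname{co}\chi(A):x_i=1\}$, $i\in\mathcal I$, have the required property.

Suppose now that $A$ is compact and that the functions $z^*\circ\varphi(\cdot,b)$, $z^*\in S_b$, are usc. In each of the following cases the same $d$ works for all $B_0$.

**(D1)** $A\subseteq\mathbb R^d$ is convex and these functions are quasiconcave. Take $X(b,z^*)=A(b,z^*)$.

**(D2)** $\varphi(a,b)=h_0(b)+\sum_{k=1}^dg_k(a)h_k(b)$ with $g:A\to\mathbb R^d$ continuous and $h_k:B\to Z$, and (a) holds for all tuples with $z_j^*\in S_{b_j}$. Take
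$$X(b,z^*)=\Big\{x\in\operatorname{co}g(A):z^*\Big(h_0(b)+\sum_kx_kh_k(b)\Big)\ge0\Big\}.$$
This set contains $g(A(b,z^*))$. Conversely, if several of these sets contain a point $\sum_i\lambda_ig(a_i)$, then (a) and compactness give a common point of the corresponding sets $A(b,z^*)$. No convexity of $A$ is needed here.

The existence proof uses three geometric lemmas. The first adapts the argument of [9,19].

**Lemma 4** *Let $u_1,u_2,\dots$ be independent copies of a random unit vector $u\in\mathbb R^d$ with $\mathbb Eu=0$ and $\mathbb Euu^T=I/d$. Let $\beta_n$ be the probability that some $y\in\mathbb R^d$ satisfies $\langle y,u_i\rangle>0$ for all $i\le n$, with $\beta_0=1$. Then*
$$\beta_n\le181\,d\,e^{-n/(98d)}\qquad(n\ge0).$$

*Proof* For $n\le294d$ the right side exceeds $1$, so let $n>294d$. Take independent uniform signs $\sigma_i$, independent of the $u_i$. Define
$$L=\{(\langle y,u_i\rangle)_{i\le n}:y\in\mathbb R^d\},\qquad\psi(t)=\tfrac14t^+-t^-,$$
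$$R=\max\Big\{\sum_i\sigma_i\psi(g_i):g\in L,\ \|g\|_1\le1\Big\},$$
where $t^\pm=\max\{\pm t,0\}$. We first prove that
$$\beta_n\le e^{-n/8}+2\,\mathbb P(R>1/4).\tag{1}$$

Put $J=\{i:\sigma_i=-1\}$. Let $\Omega$ be the event that $|J|\ge n/4$ and some unit vector $y$ satisfies $\langle y,u_i\rangle>0$ for all $i\notin J$. Hoeffding's inequality gives $\mathbb P(|J|<n/4)\le e^{-n/8}$, so $\beta_n\le e^{-n/8}+\mathbb P(\Omega)$.

On $\Omega$, let $y$ be the first suitable member of a fixed dense sequence in the unit sphere, and put $f_i=\langle y,u_i\rangle$. Condition on the signs and on $(u_i)_{i\notin J}$; these data determine $\Omega$ and $y$. The variables $f_i$, $i\in J$, are then independent and identically distributed, with
$$|f_i|\le1,\qquad\mathbb Ef_i=0,\qquad\mathbb Ef_i^2=1/d.$$
Hence $\kappa:=\mathbb Ef_i^+=\mathbb Ef_i^-\ge1/(2d)$. The variable $Y_i=3f_i^--2f_i^+$ has mean $\kappa$ and second moment at most $13\kappa$. By Chebyshev's inequality, the conditional probability that $\sum_{i\in J}Y_i\le0$ is at most
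$$\frac{13}{\kappa|J|}\le\frac{104d}{n}<\frac12.$$
Since $f_i>0$ for $i\notin J$, we have
$$\sum_i\sigma_i\psi(f_i)-\frac14\|f\|_1=\frac14\sum_{i\in J}Y_i.$$
If the last sum is positive, then $f\ne0$, and division by $\|f\|_1$ gives $R>1/4$. This proves (1).

Next put $G=\sum_iu_iu_i^T$. By Lemma 1, $\lambda_{\min}(G)>3n/(4d)$ except with probability at most $de^{-n/(32d)}$. Fix $u_1,\dots,u_n$ satisfying this inequality. The orthogonal projection $\Pi$ of $\mathbb R^n$ onto $L$ satisfies
$$\sum_j\Pi_{ij}^2=\Pi_{ii}=u_i^TG^{-1}u_i\le\tau:=\frac{4d}{3n}.$$
For $g\in L$ with $\|g\|_1\le1$ we have $\langle\sigma,g\rangle=\langle\Pi\sigma,g\rangle\le\|\Pi\sigma\|_\infty$. Lemma 2 and the inequality $\cosh s\le e^{s^2/2}$ yield
$$\mathbb E_\sigma e^{tR}\le\mathbb E_\sigma e^{t\|\Pi\sigma\|_\infty}\le2ne^{t^2\tau/2}.$$
Markov's inequality with $t=1/(4\tau)$ gives $\mathbb P_\sigma(R>1/4)\le2ne^{-3n/(128d)}$. By (1),
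$$\beta_n\le e^{-n/8}+2de^{-n/(32d)}+4ne^{-3n/(128d)}\le5ne^{-n/(49d)}.$$
Finally, $5ne^{-n/(98d)}\le490d/e<181d$. □

The next lemma is the radial isotropic position of [10,21]. We include a proof because we need continuous dependence on a parameter.

**Lemma 5** *Let $D\subseteq\mathbb R^d$ be compact and let $\rho:D\to\Delta_\ell$ be continuous. Let $\omega_1,\dots,\omega_\ell$ be probability measures on the unit sphere with bounded densities, and put $\nu_x=\sum_k\rho_k(x)\omega_k$. There are symmetric positive definite matrices $T_x$, continuous in $x$, such that $u=T_xw/|T_xw|$ satisfies $\mathbb Euu^T=I/d$ when $w$ has law $\nu_x$.*

*Proof* The case $d=1$ is trivial. For $d\ge2$, consider the jointly continuous function
$$\Psi_x(Q)=\int\ln\langle Qw,w\rangle\,d\nu_x(w)$$
on symmetric positive definite matrices of determinant $1$. If $v$ is a unit eigenvector for the largest eigenvalue of $Q$, then
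$$\Psi_x(Q)\ge\ln\|Q\|+\int\ln\big(\langle v,w\rangle^2\big)\,d\nu_x(w)\ge\ln\|Q\|-c.$$
The constant $c$ is independent of $x$ and $v$, because the densities are uniformly bounded and the logarithm is integrable on the sphere. As $\Psi_x(I)=0$, minimizers exist and all lie in the compact set $\{Q:\det Q=1,\ \|Q\|\le e^c\}$.

Suppose that $Q_0\ne Q_1$ are two minimizers. Simultaneous diagonalization places them on a curve $Q_t=N^T\operatorname{diag}(e^{t\gamma_i})N$, with $N$ invertible, $\sum_i\gamma_i=0$ and $\gamma\ne0$. For almost every $w$, the function $t\mapsto\ln\sum_ie^{t\gamma_i}(Nw)_i^2$ is strictly convex. Thus $Q_{1/2}$ gives a smaller value, which is impossible.

The minimizer $Q(x)$ is therefore unique, and by compactness it is continuous in $x$. Put $T_x=Q(x)^{1/2}$. For symmetric $H$ with trace zero, differentiating $\Psi_x(T_xe^{tH}T_x)$ at $t=0$ gives $\mathbb E\langle Hu,u\rangle=0$. So $\mathbb Euu^T$ is a multiple of $I$, and its trace is $1$. □

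**Lemma 6** *Let $B_0$ be a finite set and $\varepsilon\in(0,1]$. For $b\in B_0$, let $X_b$ be a random compact convex, possibly empty, subset of $\mathbb R^d$ with finitely many values. Suppose that for every $x\in\mathbb R^d$ some $b\in B_0$ satisfies $\mathbb P(x\notin X_b)\ge\varepsilon$. Then for every $n\ge1$ there are $b_1,\dots,b_n\in B_0$ such that independent sets $X^j$ with the laws of $X_{b_j}$ satisfy*
$$\mathbb P\Big(\bigcap_{j=1}^nX^j\ne\emptyset\Big)\le181\,d\,e^{-\varepsilon n/(100d)}.\tag{2}$$

*Proof* Let $D$ be a closed ball centered at zero whose interior contains all values of all $X_b$. For $x\in D$, choose $b(x)$ with $\mathbb P(x\notin X_{b(x)})\ge\varepsilon$. Let $\mathcal X_x$ be the family of values of $X_{b(x)}$ that miss $x$.

For $X\in\mathcal X_x$, choose a unit vector $w_{x,X}$ with $\langle w_{x,X},y-x\rangle>0$ for all $y\in X$. If $x\in\partial D$, choose $w_{x,X}=-x/|x|$. The sets are compact and finite in number. Hence there are a relatively open neighborhood $O_x$ of $x$ in $D$ and open spherical caps $W_{x,X}\ni w_{x,X}$ such that every $w\in W_{x,X}$ satisfies
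$$\langle w,y-x'\rangle>0\qquad(y\in X,\ x'\in O_x),\tag{3}$$
$$\langle w,x'\rangle<0\qquad(x'\in O_x\cap\partial D).\tag{4}$$
For interior $x$ we obtain (4) by keeping $O_x$ disjoint from $\partial D$. Take a finite subcover $O_{x_1},\dots,O_{x_\ell}$ and a subordinate continuous partition of unity $\rho_1,\dots,\rho_\ell$.

For $x\in D$, define a random trial as follows.

1. Choose $k$ with probability $\rho_k(x)$, and draw $X$ from the law of $X_{b(x_k)}$.
2. If $X\in\mathcal X_{x_k}$, mark the trial with probability $\varepsilon/\mathbb P(x_k\notin X_{b(x_k)})$. Otherwise leave it unmarked.
3. If the trial is marked, draw $w$ uniformly from $W_{x_k,X}$.

Given any value of $k$, the trial is marked with probability exactly $\varepsilon$. Conditionally on a mark, $w$ therefore has a law $\nu_x=\sum_k\rho_k(x)\omega_k$, where the $\omega_k$ have bounded densities and do not depend on $x$. With $T_x$ from Lemma 5, put
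$$\Phi(x)=\int\frac{w}{|T_xw|}\,d\nu_x(w).$$
This field is continuous, and $\langle\Phi(x),x\rangle<0$ on $\partial D$ by (4). By Brouwer's theorem it has a zero $\bar x\in D$. When $w$ has law $\nu_{\bar x}$, the vector $u=T_{\bar x}w/|T_{\bar x}w|$ has mean $T_{\bar x}\Phi(\bar x)=0$. So it satisfies the assumptions of Lemma 4.

Perform $n$ independent trials at $\bar x$, with indices $k_j$ and sets $X^j$. If $y\in\bigcap_jX^j$, then (3) gives, for every marked trial,
$$\langle u_j,T_{\bar x}^{-1}(y-\bar x)\rangle=\frac{\langle w_j,y-\bar x\rangle}{|T_{\bar x}w_j|}>0.$$
Given which trials are marked, their vectors $u_j$ are independent copies of $u$. The number $M$ of marks is binomial with parameters $n$ and $\varepsilon$. By Lemma 4,
$$\mathbb P\Big(\bigcap_jX^j\ne\emptyset\Big)\le181d\,\mathbb Ee^{-M/(98d)}=181d\Big(1-\varepsilon\big(1-e^{-1/(98d)}\big)\Big)^n.$$
Since $1-e^{-1/(98d)}\ge1/(98d+1)\ge1/(100d)$, this is at most the right side of (2).

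Conditionally on $k_1,\dots,k_n$, the sets $X^j$ are independent with the laws of $X_{b(x_{k_j})}$. For some choice of indices, the conditional probability of a common point is at most its average. That choice proves (2). □

We now come to the main result.

**Theorem 1** *Let $A$ be compact, let $p$ be a multiplier system for a dilating cone $K=C_U(\mathcal B)$, and let $\varepsilon\in(0,1]$. Assume that*

(i) *$z^*\circ\varphi(\cdot,b)$ is usc for all $b\in B$ and $z^*\in S_b$;*

(ii) *for every nonempty finite $B_0\subseteq B$ there are $\theta\in(0,1]$ and positive integers $d,n$ such that $B_0$ has dimension at most $d$,*
$$n\ge\frac{100d}{\varepsilon}\ln\frac{200d}{\theta},\qquad\text{and}\qquad\pi(b_1,\dots,b_n)\ge\theta\quad\text{for all }b_1,\dots,b_n\in B_0.$$

*Then (VEP) has a Henig efficient solution $\bar a$ such that*
$$p_b\{z^*:z^*(\varphi(\bar a,b))\ge0\}>1-\varepsilon\qquad\text{for all }b\in B.\tag{5}$$
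*Conversely, if (VEP) has a Henig efficient solution, then* (ii) *holds for some dilating cone and some multiplier system.*

*Proof* For $b\in B$, put
$$A_b=\bigcup_{S\subseteq S_b,\ p_b(S)>1-\varepsilon}\ \bigcap_{z^*\in S}A(b,z^*).$$
These sets are closed by (i). We show that they have the finite intersection property.

Fix a nonempty finite $B_0\subseteq B$, take $d,n,\theta$ from (ii), and take the sets $X(b,z^*)$ from Definition 3. Let $X_b=X(b,z^*)$, where $z^*$ has law $p_b$. By Lemma 3, for any $b_1,\dots,b_n\in B_0$ the probability on the left of (2) equals
$$\pi(b_1,\dots,b_n)\ge\theta\ge200\,d\,e^{-\varepsilon n/(100d)}.$$
Thus the conclusion of Lemma 6 fails. Consequently some $x\in\mathbb R^d$ satisfies $\mathbb P(x\in X_b)>1-\varepsilon$ for every $b\in B_0$.

Consider all pairs $(b,z^*)$ with $x\in X(b,z^*)$. By Definition 3, the corresponding sets $A(b,z^*)$ have a common point. This point belongs to $A_b$ for every $b\in B_0$.

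Compactness now gives $\bar a\in\bigcap_{b\in B}A_b$, which is (5). In particular, for each $b$ some nonzero element of $K^*$ is nonnegative at $\varphi(\bar a,b)$. Hence $\varphi(\bar a,b)\notin-\operatorname{int}K$, and $\bar a$ is Henig efficient.

Conversely, suppose that $\varphi(\bar a,B)$ misses $-\operatorname{int}K$ for a dilating cone $K$. For each $b$, separation gives $z_b^*\in K^*\setminus\{0\}$ with $z_b^*(\varphi(\bar a,b))\ge0$. Let $p_b$ be the point mass at $z_b^*$. Then $\pi\equiv1$ by Lemma 3, and (ii) follows from Remark 1. □

The next proposition shows that the main theorem of [6] falls within the special case of Theorem 1 in which $\theta=1$ and all $p_b$ are the same point mass. This is so even if (H1) and (H2) are imposed for only one cone. The separation step in the proof is that of [6].

**Proposition 1** *Let $A$ be compact, and let* (H1)–(H3) *hold for a convex cone $K\supseteq C$ with nonempty interior. Then (VEP) has a $u^*$-efficient solution for some $u^*\in K^*\setminus\{0\}$. The system $p_b=\delta_{u^*}$ satisfies* (i) *and* (ii) *of Theorem 1 with $\theta=1$.*

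*Proof* Fix $k_0\in\operatorname{int}K$. The set $S=\{z^*\in K^*:z^*(k_0)=1\}$ is weak* closed and lies in the polar of the zero neighborhood $(k_0-K)\cap(K-k_0)$. Hence it is weak* compact.

The function $(a,z^*)\mapsto z^*(\varphi(a,b))$ is usc on $A\times S$. Indeed, for $\eta>0$ and $a$ near $a_0$, (H1) gives $z^*(\varphi(a,b))\le z^*(\varphi(a_0,b))+\eta$ for all $z^*\in S$.

Let $b_1,\dots,b_n\in B$ and $\delta>0$. The convex hull of $\{(\varphi(a,b_j)+\delta k_0)_j:a\in A\}$ meets $(\operatorname{int}K)^n$. Otherwise separation gives $z_j^*\in K^*$, not all zero, with
$$\sup_{a\in A}\sum_jz_j^*(\varphi(a,b_j))\le-\delta\sum_jz_j^*(k_0)<0,$$
contrary to (H3). Apply (H2) to a convex combination in this intersection. It yields $(a,z^*)\in A\times S$ with $z^*(\varphi(a,b_j))>-\delta$ for all $j$.

Thus the closed sets $\{(a,z^*)\in A\times S:z^*(\varphi(a,b))\ge-\delta\}$, for $b\in B$ and $\delta>0$, have the finite intersection property. A common point $(\bar a,u^*)$ proves the first assertion. The second follows from (H1), Lemma 3 and Remark 1. □

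The extension is strict, already for two criteria.

*Example 1* Let $Z=\mathbb R^2$, $C=\mathbb R_+^2$, $\mathcal B=\Delta_2$, $A=[0,1]$, $B=\{1,2\}$ and
$$\varphi(a,1)=(a,-2),\qquad\varphi(a,2)=(-2,1-a).$$
The point masses at $(4,1)$ and $(1,4)$ form a multiplier system for small $U$. The scalarized functions are $4a-2$ and $2-4a$, so $\pi\equiv1$ and Theorem 1 applies. Both coordinates of $\varphi(a,1)+\varphi(a,2)$ are negative. Hence no $z^*$-efficient solution exists, and by Proposition 1 the hypotheses of [6] fail.

When the dimension is bounded, a single length $n$ suffices, however large $B$ is.

**Corollary 1** *Let $A$ be compact and let $p$ be a multiplier system for a dilating cone. Assume* (i) *of Theorem 1 and either* (D1) *or* (D2). *Suppose that, for some $\theta\in(0,1]$ and one integer $n\ge100d\ln(200d/\theta)$, we have $\pi\ge\theta$ on $B^n$. Then (VEP) has a Henig efficient solution.*

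*Proof* Use Remark 1 and Theorem 1 with $\varepsilon=1$. □

For concave problems with finitely many criteria, the measure need not have finite support.

**Corollary 2** *Let $A\subseteq\mathbb R^d$ be compact and convex, let $Z=\mathbb R^m$, and let $P$ be a Borel probability measure on $K^*\setminus\{0\}$, where $K=C_U(\mathcal B)$. Let $\theta\in(0,1]$ and $n>100d\ln(200d/\theta)$. Assume that*

(i) *$\varphi(\cdot,b)$ is $K$-usc and $z^*\circ\varphi(\cdot,b)$ is concave, for all $b\in B$ and $z^*\in K^*$;*

(ii) *for all $b_1,\dots,b_n\in B$, the tuples $(z_1^*,\dots,z_n^*)$ satisfying*
$$\sup_{a\in A}\sum_{j=1}^n\mu_jz_j^*(\varphi(a,b_j))\ge0\qquad\text{for all }\mu\in\Delta_n$$
*form a set of $P^n$-measure at least $\theta$.*

*Then (VEP) has a Henig efficient solution.*

*Proof* By concavity and Lemma 3, the set $\Gamma$ in (ii) consists of the admissible tuples and is described by $\sup_a\min_jz_j^*(\varphi(a,b_j))\ge0$. This supremum is lower semicontinuous in the multipliers, so $\Gamma$ is Borel. Choose $\theta'\in(0,\theta)$ with $n\ge100d\ln(200d/\theta')$.

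Let $P_M$ be the empirical measure of independent samples $\zeta_1,\dots,\zeta_M$ from $P$. Then
$$P_M^n(\Gamma)=M^{-n}\sum_{i_1,\dots,i_n}\mathbf 1_\Gamma(\zeta_{i_1},\dots,\zeta_{i_n}).$$
Only a proportion $O(1/M)$ of the index tuples have a repeated index, and only a proportion $O(1/M)$ of the pairs of tuples share an index. So the mean of $P_M^n(\Gamma)$ tends to $P^n(\Gamma)$, and its variance tends to zero.

For finite $B_0\subseteq B$, some realization of some $P_M$ therefore gives $\pi\ge\theta'$ on $B_0^n$. Apply Theorem 1 to $B_0$, using (D1). It follows that the sets $\{a:\varphi(a,b)\notin-\operatorname{int}K\}$ have the finite intersection property. They are closed by (i), so they have a common point. □

The length required in these corollaries cannot be reduced by more than a constant factor when $\theta\le1/2$.

**Theorem 2** *Let $\theta\in(0,1/2]$, and let $d,n$ be positive integers with*
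$$n\le\frac d2\log_2\frac{d}{4\theta}.$$
*There is a problem (VEP) without efficient solutions in which $Z=\mathbb R^2$, $C=\mathbb R^2_+$, $A$ is a simplex of dimension at most $d$ and each $\varphi(\cdot,b)$ is affine, while $\pi\ge\theta$ on $B^n$ for a multiplier system independent of $b$.*

*Proof* Put $r=\lceil d/2\rceil$ and $\eta=1/(7n)$. Let
$$A=\{(\lambda,y)\in\Delta_r\times\mathbb R^r:0\le y_i\le\lambda_i\text{ for all }i\},\qquad B=\{1,\dots,r\}\times[0,1],$$
$$\varphi((\lambda,y),(i,t))=(y_i-t\lambda_i)(1,-1)-\eta\lambda_i(1,1).$$
The set $A$ is a simplex of dimension $2r-1\le d$. Given $(\lambda,y)\in A$, choose $i$ with $\lambda_i>0$ and put $t=y_i/\lambda_i$. The value of $\varphi$ is then $-\eta\lambda_i(1,1)$, so no point is efficient.

Take $\mathcal B=\Delta_2$, $z_0^*=(1,1)$ and $U=(-1/4,1/4)^2$. Let every $p_b$ be uniform on $(2,1)$ and $(1,2)$, which belong to $C_U(\mathcal B)^*$. The two scalarized values are
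$$\pm(y_i-t\lambda_i)-3\eta\lambda_i.\tag{6}$$

Fix $b_j=(i_j,t_j)$ for $j\le n$, and let $n_i$ be the number of indices with $i_j=i$. Since $6n\eta<1$, some $s\in[0,1]$ satisfies $|s-t_j|\ge3\eta$ for all $j$. Put $a^i=(e_i,se_i)$, where $e_i$ is the $i$th coordinate vector. If $i_j\ne i$, then $\varphi(a^i,b_j)=0$. If $i_j=i$, exactly one value in (6) is nonnegative at $a^i$.

The events $a^i\in\bigcap_jA(b_j,z_j^*)$ thus have probabilities $2^{-n_i}$. They depend on disjoint sets of draws, so they are independent. Lemma 3 and Jensen's inequality give
$$\pi(b_1,\dots,b_n)\ge1-\prod_{i=1}^r(1-2^{-n_i})\ge1-\exp\big(-r2^{-n/r}\big).$$
Since $n\le r\log_2(r/(2\theta))$, the right side is at least $1-e^{-2\theta}\ge\theta$. □

*Remark 2* The factor $1/\varepsilon$ is also necessary for (5). Take three linearly independent functionals with positive coordinates on $Z=\mathbb R^3$, ordered by $\mathbb R^3_+$. Define $\varphi$ so that the first two take the values (6) and the third vanishes. Give them probabilities $\varepsilon/2$, $\varepsilon/2$ and $1-\varepsilon$. Then (5) fails at every point. The events above now have probabilities $(1-\varepsilon/2)^{n_i}\ge2^{-\varepsilon n_i}$. Hence $\pi\ge\theta$ whenever $\theta\le1/2$ and $\varepsilon n\le\frac d2\log_2\frac d{4\theta}$.

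The other proper solutions follow by standard arguments, which we give for completeness.

**Corollary 3** *Under the assumptions of Theorem 1, the point $\bar a$ is Henig globally efficient. If $\mathcal B$ is bounded, it is superefficient.*

*Proof* For the first assertion, take $H=\operatorname{int}K\cup\{0\}$.

For the second, let $V$ be a neighborhood of zero. Choose an open balanced neighborhood $W_0\subseteq U$ of zero with $W_0+W_0\subseteq V$, and $\delta\in(0,1]$ with $\delta\mathcal B\subseteq W_0$. Let $z=w-tc$ belong to $\operatorname{cone}\varphi(\bar a,B)$, where $w\in\delta W_0$, $t\ge0$ and $c\in\mathcal B$. If $t\ge\delta$, then $z=-t(c-w/t)\in-\operatorname{int}K$, which is impossible. Hence $t<\delta$ and $z\in W_0+W_0\subseteq V$. □

The proof of (5) does not use the form of $K$. It therefore also gives a Henig globally efficient solution when $K$ is any pointed convex cone with $C\setminus\{0\}\subseteq\operatorname{int}K$. Together with Proposition 1 and Corollary 3, this recovers Theorems 2 and 3 of [6].

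## 3 An application to vector variational inequalities

Let $A=B\subseteq\mathbb R^d$ and $q:A\to Z$, and let $F(b):\mathbb R^d\to Z$ be linear for each $b\in A$. The Minty vector variational inequality (MVI) is the problem (VEP) for
$$\varphi(a,b)=F(b)(b-a)+q(b)-q(a).$$
Theorem 4 of [6], which has no restriction on the dimension, assumes that $e^*\circ F$ is monotone for one fixed functional $e^*$. In finite dimension we can allow random multipliers and a positive probability that monotonicity fails. Put $n_d=\lceil100d\ln(400d)\rceil$.

**Theorem 3** *Let $A\subseteq\mathbb R^d$ be compact and convex, and let $p$ be a multiplier system for a dilating cone. Assume that*

(i) *$z^*\circ q$ is convex and lower semicontinuous for all $b\in A$ and $z^*\in S_b$;*

(ii) *for all $b,b'\in A$, independent multipliers $z^*,y^*$ with laws $p_b,p_{b'}$ satisfy*
$$z^*(\varphi(b',b))+y^*(\varphi(b,b'))\ge0\tag{7}$$
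*with probability at least $1-n_d^{-2}$.*

*Then (MVI) has a Henig efficient solution, which is superefficient if $\mathcal B$ is bounded.*

*Proof* Put $n=n_d$, fix $b_1,\dots,b_n\in A$, and draw the multipliers $z_j^*$ independently. With probability at least $1-\binom n2n^{-2}>1/2$, inequality (7) holds for all pairs of distinct indices. Consider such an outcome.

The functions $f_j=z_j^*\circ\varphi(\cdot,b_j)$ are concave and usc, and $f_j(b_j)=0$. For $\mu\in\Delta_n$ and $a=\sum_k\mu_kb_k$,
$$\sum_j\mu_jf_j(a)\ge\sum_{j<k}\mu_j\mu_k\big(f_j(b_k)+f_k(b_j)\big)\ge0.$$
So the tuple is admissible. Apply Corollary 1 with $\theta=1/2$, and then Corollary 3. □

If every $p_b$ is the point mass at $e^*$, then (7) becomes $e^*\big((F(b)-F(b'))(b-b')\big)\ge0$, the monotonicity condition of [6]. The last example shows that Theorem 3 can apply when no scalarized inequality is solvable, even with $p_b$ independent of $b$.

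*Example 2* Let $A=[0,1]$, $q=0$, $Z=\mathbb R^m$, $C=\mathbb R_+^m$ and $\mathcal B=\Delta_m$, where $m\ge2n_1^2$. Write $\mathbf 1=(1,\dots,1)$. Define
$$F(k/m)=3\cdot\mathbf 1-4me_k\quad(k=1,\dots,m),\qquad F(b)=\mathbf 1\quad\text{otherwise}.$$
Let every $p_b$ be uniform on the functionals $z_l^*=e_l+\mathbf 1/m$, $l=1,\dots,m$. They belong to $C_U(\mathcal B)^*$ for small $U$. We have $z_l^*(F(b))=2$ unless $b=l/m$. Thus (7) holds with probability at least $1-2/m$, and Theorem 3 applies.

Now take $z^*\in C^*\setminus\{0\}$, normalized by $z^*(\mathbf 1)=1$. Testing with $b=0$ shows that a $z^*$-efficient solution would have to be $a=0$. But $z^*(e_k)\ge1/m$ for some $k$, and then $z^*(\varphi(0,k/m))\le-k/m<0$. Hence no $z^*$-efficient solution exists.
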